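# Boosting for Queries at Subpolynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting for queries, due to Dwork, Rothblum and Vadhan, starts from a private mechanism that answers most of any distribution on a set $\mathcal Q$ of low-sensitivity queries, and builds one that answers all of $\mathcal Q$. The base mechanism must be right on a majority, and must work from a sample of $k$ queries. Boosting then adds error proportional to $\sqrt k$. If the base mechanism needs the whole distribution, this is no better than adding independent noise to every query.

We ask whether answering *some* of every distribution is really easier than answering *all* the queries. Under $(\varepsilon,\delta)$-differential privacy we show that it is not, up to subpolynomial factors. Any constant fraction of correct answers can be boosted. The additive $\sqrt k$ can be replaced by a factor $2^{O(\sqrt{\log k})}$, times polylogarithmic terms, in the error and the privacy parameter. With no bound on the sample, the same holds with $|\mathcal Q|$ in place of $k$. Under pure differential privacy, even one half of correct answers cannot be boosted.

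Our main tool reduces sensitivity. After privately publishing a few answers of the base mechanism, we can replace the queries by nearby functions whose root-mean-square sensitivity is far smaller.

## 1 Background and Summary of Results

**Private synopses.** Let $\mathcal Q$ be a set of $m$ real-valued queries on databases $x\in X^n$, each changing by at most $\rho$ when one row changes. We assume nothing else about the queries; in particular, they need not be linear. A *synopsis* assigns an answer to each query. Ignoring logarithmic factors, independent noise gives an $(\varepsilon,\delta)$-differentially private synopsis with error $\rho\sqrt m/\varepsilon$. Error $\rho\sqrt{n\log|X|}/\varepsilon$ is also achievable [10]. Particular query sets admit much smaller error.

**Boosting for queries.** Dwork, Rothblum and Vadhan [10] reduce the construction of a synopsis to a weaker task. Their *base generator* receives $k$ samples from a distribution on $\mathcal Q$ and answers a strict majority of that distribution within $\lambda$. For a constant advantage over one half, they obtain answers to all queries with error

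$$\lambda+\tilde O\big(\rho\sqrt k/\varepsilon\big).$$

The privacy parameter is $\varepsilon$ plus $O(\log m)$ times that of the base generator.

The $\sqrt k$ arises because the set of badly answered queries is itself private, so each sample from it costs privacy. The generic bounds on the sample size are $k\approx m$ and $k\approx n\log|X|$. With these, the reduction returns only the two general error bounds above, however small $\lambda$ is.

This leaves a basic question. Can a query set be easy under every fixed weighting and yet polynomially harder to answer in full? The minimax theorem does not decide the matter, since the mixture of weak mechanisms it supplies depends on the database.

**Summary of Results.** We rule out such a polynomial gap. In this summary, $\eta>0$ is any constant, the base generator has privacy parameter $\varepsilon_0$, and we suppress factors polylogarithmic in $m,n,k,1/\varepsilon,1/\delta$.

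*Boosting without the square root, and without a majority.* Suppose the base generator uses $k$ samples and answers an $\eta$ fraction of the distribution within $\lambda$, in expectation. Then all queries can be answered with

$$\text{error }\ 2^{O(\sqrt{\log k})}\,(\lambda+\rho/\varepsilon_0)\qquad\text{and privacy parameter }\ 2^{O(\sqrt{\log k})}\,\varepsilon_0 .$$

The generator need not indicate which of its answers are right. See Theorem 5.1.

*Boosting without a sample bound.* If the generator is given the whole distribution, the same holds with $m$ in place of $k$. Alternatively, for every constant $c>0$, one can have error $O(\lambda+\rho/\varepsilon_0)$, with no logarithmic factors, at privacy parameter $m^c\varepsilon_0$. These bounds do not depend on $|X|$.

*Mean error controls maximum error.* Let $K=\min\{m,n\log|X|\}$. Up to $K^{o(1)}$ factors in error and privacy, and an additive $\rho/\varepsilon$, the optimal maximum error equals the optimal mean error under the hardest weighting of the queries. See Corollary 6.1.

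*The role of $\delta$.* Under pure differential privacy, a generator that answers half of every distribution cannot in general be boosted. See Proposition 6.2.

**Limitations.** Our reduction is information-theoretic: it computes conditional output probabilities of the base generator. The algorithm of [10] is efficient, and remains preferable when it applies and $\lambda\ge\rho\sqrt k/\varepsilon$. We do not know whether $2^{O(\sqrt{\log k})}$ can be improved to a polylogarithmic factor.

Appendix A discusses earlier work and the sources of our techniques.

## 2 Preliminaries and Definitions

Databases are *adjacent* if they differ in one row. For a discrete signed measure $\mu$, we write $|\mu|$ for its $\ell_1$ norm. We write $f_q(x)=q(x)$ for the true answers.

**Definition 2.1** (Differential privacy [7, 5]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(y)\in E]+\delta$ for all adjacent $x,y$ and all events $E$.

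**Definition 2.2** ($(k,\lambda,\eta)$-weak generator). Let $1\le k\le\infty$ and $0<\eta\le1$. The generator receives a database $x$ and $k$ independent samples from a distribution $D$ on $\mathcal Q$. If $k=\infty$, it receives $D$ itself. It outputs a synopsis $A:\mathcal Q\to\mathbb R$. We require, for all $x$ and $D$, that

$$\Pr\big[\,|A(q)-q(x)|\le\lambda\,\big]\ge\eta,$$

over the samples, the generator's coins, and an independent $q\sim D$. Privacy is required for each fixed value of the samples, or of $D$ when $k=\infty$.

A base generator in the sense of [10], with failure probability $\beta$, is a weak generator with $\eta=(1-\beta)/2$.

**Standing assumptions.** We fix an $(\varepsilon_0,\delta_0)$-differentially private $(k,\lambda,\eta)$-weak generator $\mathcal M$, with $0<\varepsilon_0\le1/2$. We also fix a security parameter $\kappa\ge\ln(4mn/\eta)$, and put

$$\Lambda=\lambda+\rho/\varepsilon_0 .$$

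"Running $\mathcal M$ on $D$" includes drawing its samples. The range of each query lies in an interval of length $n\rho$, and we round its answer to a grid of spacing $\rho$ in that interval. Each query then has at most $n+1$ possible answers, and the guarantee holds with $\Lambda$ in place of $\lambda$.

**Transcripts.** Our algorithms publish a fixed number of messages. The law of each message depends only on the input and the earlier messages. A function on $X^n$ is *public* if the transcript determines the function. Its value on the actual input need not be known.

Throughout the analysis we fix an ordered pair of adjacent databases $x,y$. Probabilities refer to a run on $x$. At a given prefix of the transcript, the next message *costs* $(\varepsilon',\delta')$ if its laws $P$ on $x$ and $P'$ on $y$ satisfy $P(E)\le e^{\varepsilon'}P'(E)+\delta'$ for all $E$.

**Lemma 2.3.** *Fix numbers $\varepsilon_j,\delta_j$. Suppose that, except with probability $\beta$, the $j$th message costs $(\varepsilon_j,\delta_j)$ for every $j$. Then the whole transcript costs $(\sum_j\varepsilon_j,\ \beta+\sum_j\delta_j)$.*

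*Proof.* Kill the run on $x$ at the first prefix where the cost bound fails. At other prefixes, replace $P$ by $\min\{P,e^{\varepsilon_j}P'\}$, which loses mass at most $\delta_j$. The surviving measure has mass at least $1-\beta-\sum\delta_j$. It is dominated by the transcript law on $x$, and by $e^{\sum\varepsilon_j}$ times the transcript law on $y$. □

**Weights and roughness.** A *weight function* $w=(w_q)_{q\in\mathcal Q}$ is a family of positive public functions. To *sample from $w$* is to draw a query with probability proportional to its weight on the input database. Let $D_w$ be this distribution on input $x$.

For a family $g=(g_q)$ of real-valued or measure-valued functions, put $\Delta g_q=g_q(x)-g_q(y)$. For $0<\sigma\le1$, the *roughness* of $g$ is the seminorm

$$\|g\|_{w,\sigma}=\max\Big\{\max_q|\Delta g_q|,\ \ \frac1\sigma\big(\mathrm E_{q\sim D_w}|\Delta g_q|^2\big)^{1/2}\Big\}.$$

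If $D_{w'}(q)\le\zeta^2D_w(q)$ whenever $\Delta g_q\ne0$, then

$$\|g\|_{w',\sigma'}\le\max\{1,\zeta\sigma/\sigma'\}\cdot\|g\|_{w,\sigma}.\tag{1}$$

Small roughness at scale $\sigma$ makes about $1/\sigma^2$ samples affordable.

**Lemma 2.4.** *If $\|\ln w\|_{w,\sigma}\le a$ with $0<a\le1$, then publishing $N$ independent samples from $w$ costs $(2aN\sigma^2+a\kappa,\ e^{-\kappa})$.*

*Proof.* Let $t=\Delta\ln w_q$ for $q\sim D_w$. The log-likelihood ratio of one sample is $\xi=t+\ln\mathrm E e^{-t}$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\ln\mathrm E e^{\xi/a}\le(\mathrm Et/a+\sigma^2)+(-\mathrm Et/a+a\sigma^2)\le2\sigma^2 .$$

Apply Markov's inequality to the product of the $N$ independent copies of $e^{\xi/a}$. □

## 3 Stable Predictions

In this section we use the weak generator to build a *prediction* for every query. This is a public function $\nu_q$ whose value is a sub-probability measure on $\mathbb R$. Predictions are right only part of the time, but their roughness is small at any scale we choose.

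**Overview.** Reveal $u$ answers of a private mechanism one at a time. They share one privacy budget. So the conditional law of a typical answer, given its predecessors, changes by only about $\varepsilon_0/\sqrt u$ between $x$ and $y$.

We want such a conditional law for a query that was *not* in the batch. The difficulty is that adding one query to the batch may change the generator's behavior completely. We therefore run the generator on a hidden random half of a long list, and reveal only a short prefix of the results. A position that was left out could have held any query. The prefix also says little about whether the next position was left out. Thus we can substitute any query at such a position and ask what its answer would have been.

> **Predict**$(w,\sigma)$
>
> Set $u=\lceil50\kappa/\sigma^2\rceil$, $\ s=u+\lceil32u\kappa/\eta\rceil$ and $J=\lceil128\kappa/\eta\rceil$. Perform $J$ independent trials:
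>
> 1. Publish a list $V=(q_1,\dots,q_s)$ of independent samples from $w$.
> 2. Run the *experiment on $V$*. Select each position independently with probability $1/2$. Run $\mathcal M$ on the empirical distribution of the selected queries, if there are any. Let $Z_i$ be the answer to $q_i$ if $i$ is selected, and $\perp$ otherwise. Publish $Z_1,\dots,Z_u$ and discard the rest.
> 3. Let $V[i\to q]$ be $V$ with its $i$th entry replaced by $q$. For $i\le u$, consider the experiment on $V[i\to q]$ with database $x'$. Let $G_{i,q}(x')$ be the conditional law of its $i$th symbol, given that its earlier symbols equal the published $Z_{<i}$. If that event is null, use the point mass at $\perp$.
> 4. The trial's prediction for $q$ is the restriction to $\mathbb R$ of $\ \frac1u\sum_{i\le u:\,Z_i=\perp}G_{i,q}$.
>
> Return $\nu=(\nu_q)$, the average of the $J$ predictions.

Figure 1: **Stable predictions**

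**Theorem 3.1** (Stable Predictions). *Let $I_q=[q(x)-\Lambda,q(x)+\Lambda]$. Say that a call to* Predict$(w,\sigma)$ *succeeds if*

$$\mathrm E_{q\sim D_w}\,\nu_q(x)(I_q)\ge\eta/32\qquad\text{and}\qquad\|\nu\|_{w,\sigma}\le3\varepsilon_0 .$$

1. *Given any earlier transcript, the call fails with probability at most $4Je^{-\kappa}+16Ju^2m\delta_0/\varepsilon_0$.*
2. *If $\|\ln w\|_{w,\sigma}\le a\le1$, the costs of its messages sum to $\big(O((a+\varepsilon_0)\kappa^3/\eta^2),\ J(e^{-\kappa}+\delta_0)\big)$.*

The next lemma makes the sharing of the budget precise. We prove it in Appendix B.

**Lemma 3.2.** *Let $P,P'$ be the output laws on $x,y$ of an $(\varepsilon_0,\delta_0)$-differentially private mechanism that outputs $u$ symbols. For $Z\sim P$, let $d_i$ be the $\ell_1$ distance between the conditional laws of the $i$th symbol under $P$ and $P'$, given the prefix $Z_{<i}$. Any convention may be used on null prefixes.*

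*Except with probability $8u\delta_0/\varepsilon_0$, all $d_i\le3\varepsilon_0$. Except with a further probability $2e^{-\kappa}$, also $\sum_i d_i^2\le16\kappa\varepsilon_0^2$.*

*Proof of Theorem 3.1.* Consider one trial. Condition on the selected positions, their queries, the generator's output, and all queries after position $u$. The unselected $q_i$ with $i\le u$ remain independent with law $D_w$.

For such an $i$, the family $(G_{i,q})_q$ does not depend on $q_i$, which is replaced. Nor does it depend on an unselected $q_j$ with $j<i$, because its definition conditions on $Z_j=\perp$. Hence:

$(*)$ If the unselected queries at positions $i\le u$ are exposed in *decreasing* order of $i$, then $(G_{i,q})_q$ is determined before $q_i$ is drawn.

**Accuracy.** Return to the unconditioned trial, and fix $i\le u$. Put

$$\pi_i=\Pr[Z_i=\perp\mid V,Z_{<i}],\qquad\alpha_i=\Pr[Z_i\in I_{q_i}\mid V,Z_{<i}].$$

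By $(*)$,

$$\mathrm E\Big[\mathbf 1[Z_i=\perp]\ \mathrm E_{q\sim D_w}G_{i,q}(x)(I_q)\Big]=\mathrm E\big[\mathbf 1[Z_i=\perp]\,\alpha_i\big]=\mathrm E[\pi_i\alpha_i].$$

Given the set of selected positions, these positions are exchangeable. Each is therefore answered within $\Lambda$ with probability at least $\eta$. So $\mathrm E\alpha_i\ge\eta/2$.

Let $S_j$ be the bit indicating that $j$ is selected. These bits are independent given $V$. With information measured in nats,

$$\sum_{j\ge i}I(S_j;Z_{<i}\mid V)\le H(Z_{<i}\mid V)\le u\ln(n+2)\le u\kappa .$$

The terms on the left are equal by symmetry, and there are at least $s-u$ of them. Pinsker's inequality gives

$$2\,\mathrm E(\pi_i-1/2)^2\le I(S_i;Z_{<i}\mid V)\le\eta/32 .$$

Thus $\Pr[\pi_i<1/4]\le\eta/4$, and $\mathrm E[\pi_i\alpha_i]\ge\frac14(\eta/2-\eta/4)=\eta/16$.

The accuracy of one trial is therefore a $[0,1]$-valued variable with mean at least $\eta/16$. By the Chernoff bound, the average over trials falls below $\eta/32$ with probability at most $e^{-J\eta/128}\le e^{-\kappa}$.

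**Roughness.** For a fixed list, the experiment is $(\varepsilon_0,\delta_0)$-differentially private. Fix $V,i,q$. The event

$$\{Z_i=\perp\ \text{ and }\ |\Delta G_{i,q}|>3\varepsilon_0\}$$

has the same probability in the experiments on $V$ and on $V[i\to q]$, since an unselected query has no effect. In the second experiment, $|\Delta G_{i,q}|$ is the quantity $d_i$ of Lemma 3.2. A union bound shows that, except with probability $8u^2m\delta_0/\varepsilon_0$,

$$|\Delta G_{i,q}|\le3\varepsilon_0\quad\text{for all }q\text{ and all unselected }i\le u.\tag{2}$$

Next put $Y_i(q)=\min\{1,|\Delta G_{i,q}|^2/(9\varepsilon_0^2)\}$ and $\bar Y_i=\mathrm E_{q\sim D_w}Y_i(q)$. The following sums run over unselected $i\le u$. Lemma 3.2, applied to $V$, gives $\sum Y_i(q_i)\le16\kappa/9$ except with probability $2e^{-\kappa}+8u\delta_0/\varepsilon_0$.

By $(*)$ and the inequality $e^{-v}\le1-v/2$ on $[0,1]$,

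$$\mathrm E\exp\Big(\sum\big(\bar Y_i/2-Y_i(q_i)\big)\Big)\le1 .$$

So, except with a further probability $e^{-\kappa}$, we have $\sum\bar Y_i\le2\sum Y_i(q_i)+2\kappa\le50\kappa/9$.

Under (2) the truncation in $Y_i$ has no effect. By Cauchy–Schwarz, the trial's prediction then has mean squared change at most $50\kappa\varepsilon_0^2/u\le\sigma^2\varepsilon_0^2$. Its maximum change is at most $3\varepsilon_0$. Averaging preserves the roughness bound, and a union bound over trials proves Part 1.

**Privacy.** Apply Lemma 2.4 to Step 1, using $s\sigma^2=O(\kappa^2/\eta)$. Step 2 costs $(\varepsilon_0,\delta_0)$. Summing over the $J$ trials proves Part 2. □

## 4 Reducing Sensitivity

The predictions are stable but often wrong. We now combine them with the true answers to obtain functions that are both stable and always close to the truth.

**Overview.** Suppose we can approximate the queries with small roughness at scale $\sigma$, and want to reach scale $\sigma/B$. We use the current approximation to reweight the queries, and collect predictions until all but an $O(B^{-2})$ fraction of the queries are *covered*, meaning that enough predicted mass lies near the true answer.

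We do not try to identify the correct prediction. Instead we collapse every heavily predicted interval of the real line to a point. The total length collapsed is small, so answers move only a little. For a covered query, all values near the truth now have the same image. That image changes between $x$ and $y$ only because the predictions change.

For the uncovered queries we make a second recursive call at the old scale $\sigma$. They have weight $O(B^{-2})$, so their contribution to the root mean square is of order $\sigma/B$.

**Notation.** Fix $B\ge3$ and put

$$\theta=\ln B,\quad T=\lceil192\theta/\eta\rceil,\quad\tau=\frac{\eta}{32B^3},\quad\sigma_i=B^{-i},\quad R_i=(7000/\eta)^i\Lambda .$$

Note that $T/\theta\le193/\eta$ and $\rho\le\Lambda\le R_i$. The formulas in Figure 2 define public functions, and we omit their database argument. Only Predict publishes messages.

> **Smooth**$(w,i)$
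>
> If $i=0$, return $f$. Otherwise put $R=R_{i-1}$ and $\sigma'=\sigma_i\sqrt{\tau/2}$. Let $\psi$ equal $1$ on $[-2R,2R]$, vanish outside $[-3R,3R]$, and be linear in between.
>
> 1. Let $h\leftarrow$ Smooth$(w,i-1)$ and $c^0_q=0$.
> 2. For $t=1,\dots,T$:
> $$w^t_q=w_q\,\big(e^{-c_q^{t-1}}+\tau\big),\qquad\nu^t\leftarrow\text{Predict}(w^t,\sigma'),\qquad c^t_q=c^{t-1}_q+\int\psi(z-h_q)\,\nu^t_q(dz).$$
> 3. Put $p_q=\max\{B^{-2},\min\{1,Be^{-c^T_q}\}\}$ and $w'_q=w_qp_q$. Let $h'\leftarrow$ Smooth$(w',i-1)$.
> 4. Put $F_q(v)=\min\big\{1,\ \theta^{-1}\sum_t\nu^t_q([v-6R,v+6R])\big\}$. Return
> $$g_q=h'_q-\int_{-\infty}^{h'_q}F_q(v)\,dv .$$

Figure 2: **Reducing sensitivity**

**Theorem 4.1** (Sensitivity Reduction). Smooth$(w,i)$ *makes $(2^i-1)T$ calls to* Predict*. Its output $g$ satisfies the following.*

1. *For every transcript, query $q$ and database $x'$, we have $|g_q(x')-q(x')|\le R_i$.*
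2. *If all the calls succeed, then $\|g\|_{w,\sigma_i}\le\varepsilon_0R_i$.*
3. *If all the calls succeed and $\|\ln w\|_{w,\sigma_i}\le a$, then each call* Predict$(\tilde w,\tilde\sigma)$ *has*
$$\|\ln\tilde w\|_{\tilde w,\tilde\sigma}\le(2/\tau)(a+2iTB\varepsilon_0).$$

*Proof.* The number of calls follows from the recursion. We prove the three parts by induction on $i$. For $i=0$ they hold because $\|f\|_{w,1}\le\rho\le\varepsilon_0\Lambda$. Let $i\ge1$.

**Accuracy.** Each prediction has mass at most one, so $\int F_q\le12RT/\theta\le2316R/\eta$. Since $h'$ has error at most $R$, Part 1 follows.

From now on assume that all calls succeed. Call $q$ *covered* if $c_q^T(x)\ge\theta$.

**Claim 4.2.** *Every query has $D_{w'}(q)\le B^2D_w(q)$. Every uncovered query has $D_w(q)\le3B^{-2}D_{w'}(q)$.*

*Proof.* Evaluate all functions at $x$, and take expectations over $q\sim D_w$. Put $\Phi_t=\mathrm Ee^{-c^t_q}$ and $d_q=c^t_q-c^{t-1}_q\in[0,1]$.

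Every $z\in I_q$ is within $\Lambda+R\le2R$ of $h_q$, so $d_q\ge\nu_q^t(I_q)$. Success of the $t$th call gives

$$\mathrm E\big[(e^{-c_q^{t-1}}+\tau)\,d_q\big]\ge\tfrac\eta{32}(\Phi_{t-1}+\tau).$$

Using $e^{-d}\le1-d/2$, we get $\Phi_t\le(1-\eta/64)\Phi_{t-1}+\tau/2$. Hence

$$\Phi_T\le e^{-\eta T/64}+32\tau/\eta\le2B^{-3}.$$

It follows that $B^{-2}\le\mathrm Ep_q\le B^{-2}+B\Phi_T\le3B^{-2}$. Now $D_{w'}(q)=D_w(q)p_q/\mathrm Ep_q$, where $p_q\le1$, with equality for uncovered queries. □

**Roughness of the output.** Write $F_q^x$ and $F_q^y$ for $F_q$ on the two databases. Then

$$\Delta g_q=\int_{h'_q(y)}^{h'_q(x)}\big(1-F^x_q(v)\big)\,dv\ -\ \int_{-\infty}^{h'_q(y)}\big(F^x_q(v)-F^y_q(v)\big)\,dv.\tag{3}$$

Suppose $q$ is covered. The measures $\nu_q^t(x)$ then put total mass at least $\theta$ within $3R$ of $h_q(x)$. So $F^x_q(v)=1$ whenever $|v-h_q(x)|\le3R$. Both $h'_q(x)$ and $h'_q(y)$ lie within $2R+\rho\le3R$ of $h_q(x)$. The first term of (3) therefore vanishes.

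For uncovered $q$, that term is at most $|\Delta h'_q|\le\varepsilon_0R$ in absolute value. By Claim 4.2 and induction, its root mean square under $D_w$ is at most

$$\sqrt3B^{-1}\sigma_{i-1}\varepsilon_0R\le2\sigma_i\varepsilon_0R .$$

The second term of (3) is at most $(12R/\theta)\sum_t|\Delta\nu_q^t|$ in absolute value. The ratio $D_{w^t}/D_w$ lies in $[\tau/2,2/\tau]$. By (1) and the choice of $\sigma'$,

$$\|\cdot\|_{w,\sigma_i}\ \le\ \|\cdot\|_{w^t,\sigma'}\ \le\ (2/\tau)\,\|\cdot\|_{w,\sigma_i}.\tag{4}$$

In particular $\|\nu^t\|_{w,\sigma_i}\le3\varepsilon_0$. Together these bounds give

$$\|g\|_{w,\sigma_i}\le(2+36T/\theta)\,\varepsilon_0R\le\varepsilon_0R_i,$$

which is Part 2.

**Roughness of the weights.** The function $\psi$ takes values in $[0,1]$ and is $(1/R)$-Lipschitz. Thus

$$|\Delta c^t_q|\le\sum_{j\le t}\big(|\Delta\nu^j_q|+|\Delta h_q|/R\big).$$

Induction and (1) give $\|h\|_{w,\sigma_i}\le B\varepsilon_0R$. Hence $\|c^t\|_{w,\sigma_i}\le T(3+B)\varepsilon_0\le2TB\varepsilon_0$.

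The quantity $\ln(w_q^t/w_q)$ is a $1$-Lipschitz function of $c_q^{t-1}$, and $\ln p_q$ is a $1$-Lipschitz function of $c_q^T$. So $\ln w^t$ and $\ln w'$ have $\|\cdot\|_{w,\sigma_i}$ at most $a+2TB\varepsilon_0$. By (4), Part 3 holds for the calls in Step 2.

For the two recursive calls, (1) and Claim 4.2 give

$$\|\ln w\|_{w,\sigma_{i-1}}\le a,\qquad\|\ln w'\|_{w',\sigma_{i-1}}\le\|\ln w'\|_{w,\sigma_i}\le a+2TB\varepsilon_0 .$$

The induction hypothesis completes the proof. □

The roughness of the weights grows only *additively* with the depth. Consequently, the privacy loss will contain a fixed power of $B$, while the gain in sensitivity is $B^i$.

## 5 Boosting for Queries

**Theorem 5.1** (Boosting at Subpolynomial Cost). *There is an absolute constant $C$ such that the following holds. Let $\mathcal Q$ consist of $m$ queries of sensitivity at most $\rho$ on $X^n$. Suppose it has an $(\varepsilon_0,\delta_0)$-differentially private $(k,\lambda,\eta)$-weak generator.*

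*Put $K=k$ if $k$ is finite, and $K=m$ otherwise. Take $\kappa\ge\ln(4mnK/\eta)$ and an integer $1\le L\le\log_2(2K)$. Define*

$$\varepsilon=C\,2^LK^{2/L}\kappa^7\eta^{-6}\varepsilon_0,\qquad\delta=(2mK\kappa/\eta)^C\big(e^{-\kappa}+\delta_0/\varepsilon_0\big),\qquad R_L=(7000/\eta)^L(\lambda+\rho/\varepsilon_0).$$

*If $\varepsilon\le1$, there is an $(\varepsilon,\delta)$-differentially private mechanism that, on every database and with probability at least $1-\delta$, answers all queries with error at most*

1. *$2R_L$, if $k=\infty$;*
2. *$C\kappa^4\eta^{-3}R_L$, if $k$ is finite.*

Taking $L=\lceil\sqrt{\log_2(2K)}\,\rceil$ gives the subpolynomial bounds of Section 1. Taking $L$ constant in Part 1 gives the constant-factor error bound.

**Overview.** Set $B=3K^{1/(2L)}$, so that $\sigma_L^2\le1/K$. For Part 1, we reduce the sensitivity until independent noise can be added to all $m$ queries.

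For Part 2, $m$ may be exponentially larger than $k$. We reduce the sensitivity only far enough to sample $k$ queries from those that have no good answer yet. The weights that pick out these queries must themselves have small roughness, so we build them one scale at a time. In the end each query has a short list of candidate answers, one of which is close to the truth. We release the cluster of candidates that contains the truth, which is the same on $x$ and $y$.

> **Boost** (for finite $k$)
>
> Put $R=R_L$. Start with an empty list $\mathcal A$ of synopses, $r=0$ and $b=m$. While $b\ge1$, perform a *phase*:
>
> 1. Put $\mathrm{dist}_q(v)=\min_{A\in\mathcal A}|v-A(q)|$, with $\min\emptyset=\infty$. Put $\varphi=\eta b/(4m)$ and $g^0=f$.
> 2. For $j=0,\dots,L$: let $\chi_j$ equal $1$ up to $r+(4j+1)R$, equal $0$ from $r+(4j+2)R$ on, and be linear in between. Put
> $$w^j_q=\varphi^{\,\chi_j(\mathrm{dist}_q(g^j_q))}.$$
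> If $j<L$, let $g^{j+1}\leftarrow$ Smooth$(w^j,j+1)$.
> 3. Repeat $\lceil4\kappa/\eta\rceil$ times: publish $k$ samples from $w^L$, run $\mathcal M$ on them, publish the synopsis, and add it to $\mathcal A$.
> 4. Set $r\leftarrow r+(4L+3)R$ and $b\leftarrow(1-\eta/8)b$.
>
> For each $q$, form $\bigcup_{A\in\mathcal A}[A(q)-r-\rho,\ A(q)+r+\rho]$. Output the left endpoint of the connected component containing $q(x)$, or $0$ if there is none.

Figure 3: **Boosting from a weak generator**

*Proof of Theorem 5.1.* We have $L=O(\kappa)$, $T=O(\kappa/\eta)$ and $B^4=81K^{2/L}$. The number of calls to Predict, and the parameters $u,J$ of each call, are polynomial in $K,\kappa,1/\eta$. So the failure probabilities and additive privacy costs below sum to at most $\delta$, for large enough $C$. By Lemma 2.3, it suffices to analyze runs in which none of the failures occurs. The assumption $\varepsilon\le1$ ensures that $\varepsilon_0\le1/2$, and that every roughness bound used for sampling is at most $1$.

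**Part 1.** Let $g\leftarrow$ Smooth$(w,L)$ with $w\equiv1$. Publish each $g_q(x)$ plus independent Gaussian noise of standard deviation $R_L/(2\sqrt\kappa)$. Except with probability $2me^{-2\kappa}\le e^{-\kappa}$, all errors are at most $2R_L$.

By Theorem 4.1, the vector $\Delta g$ has Euclidean norm at most $\sqrt m\,\sigma_L\varepsilon_0R_L\le\varepsilon_0R_L$. The log-likelihood ratio of the last message is therefore distributed as $N(\mu^2/2,\mu^2)$ with $\mu\le2\sqrt\kappa\,\varepsilon_0$. This message costs $(4\kappa\varepsilon_0,e^{-\kappa})$.

Since $\ln w=0$, Theorem 4.1 bounds the roughness of the log-weights in each call to Predict by $O(B^4\kappa^2\varepsilon_0/\eta^2)$. By Theorem 3.1, each call has multiplicative cost

$$O(B^4\kappa^5\varepsilon_0/\eta^4).\tag{5}$$

There are at most $2^LT$ calls, so the total is at most $\varepsilon$.

**Part 2: accuracy.** We maintain the following invariant between phases: *at most $b$ queries have $\mathrm{dist}_q(q(x))>r$.* It holds initially.

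Consider a phase. Every $g^j$ has error at most $R$. So a query with $\mathrm{dist}_q(q(x))\le r$ has $w^j_q(x)=\varphi$ for all $j$. All weights lie in $[\varphi,1]$, and hence

$$\eta b/4\le\sum_q w^j_q(x)\le2b.\tag{6}$$

Let $U$ be the set of queries with $\mathrm{dist}_q(q(x))>r+(4L+3)R$ at the start of the phase. If $|U|\le(1-\eta/8)b$, the invariant is preserved.

Suppose otherwise. Each query in $U$ has $w^L_q(x)=1$, so the total weight is at least $7b/8$. The weight outside $U$ is at most $(b-|U|)+m\varphi\le3\eta b/8$. A synopsis in Step 3 therefore answers, in expectation, at least $7\eta b/8-3\eta b/8=\eta b/2$ queries of $U$ within $\Lambda$.

This number never exceeds $b$, so it is at least $\eta b/4$ with probability at least $\eta/4$. Some repetition achieves this except with probability $e^{-\kappa}$. The new radius exceeds $\Lambda$, so the invariant is again preserved.

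There are $O(\kappa/\eta)$ phases. At the end $b<1$, so every $q(x)$ is within $r$ of some candidate. Also $r=O(\kappa^2R/\eta)$ and $|\mathcal A|=O(\kappa^2/\eta^2)$. The error is at most the total length of the intervals, which is at most

$$2|\mathcal A|(r+\rho)=O(\kappa^4R/\eta^3).$$

**Part 2: privacy.** We first bound the roughness of the weights.

**Claim 5.2.** *In every phase, $\|\ln w^j\|_{w^j,\sigma_j}\le3\kappa\varepsilon_0/\eta$ for $0\le j\le L$.*

*Proof.* Since $\ln(1/\varphi)\le\kappa$, we have $|\Delta\ln w^j_q|\le(\kappa/R)|\Delta g^j_q|$. This settles $j=0$. For $j\ge1$, Theorem 4.1 gives

$$\|\ln w^j\|_{w^{j-1},\sigma_j}\le\kappa\varepsilon_0 .$$

Suppose $\Delta\ln w_q^j\ne0$. Then $\mathrm{dist}_q(g^j_q(x'))>r+(4j+1)R$ for some $x'\in\{x,y\}$. Since $|g^j_q(x')-g^{j-1}_q(x)|\le3R$, we get

$$\mathrm{dist}_q(g_q^{j-1}(x))>r+(4j-2)R .$$

Thus $w^{j-1}_q(x)=1$. By (6), such a query has $D_{w^j}(q)\le(8/\eta)D_{w^{j-1}}(q)$. Apply (1). □

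By Claim 5.2 and (1), each call Smooth$(w^j,j+1)$ meets Part 3 of Theorem 4.1 with $a=3B\kappa\varepsilon_0/\eta$. So (5) again bounds the cost of each call to Predict. There are $O(2^L\kappa^2/\eta^2)$ such calls, for a total of

$$O(2^LB^4\kappa^7\varepsilon_0/\eta^6).$$

Since $k\sigma_L^2\le1$, Lemma 2.4 and Claim 5.2 bound the multiplicative cost of each repetition in Step 3 by $O(\kappa^2\varepsilon_0/\eta)$. Their sum is within the same bound.

Finally, each $q(x)$ is within $r$ of some $A(q)$, so $q(y)$ is within $r+\rho$ of that same candidate. The two values lie in the same component. The last message is thus identical on $x$ and $y$, and costs nothing. Lemma 2.3 finishes the proof, since the ordered pair $x,y$ was arbitrary. □

## 6 Applications and Limits

### 6.1 From Mean Error to Maximum Error

**Corollary 6.1.** *Let $0<\varepsilon,\delta\le1/2$ and $K=\min\{m,\lceil8n\ln|X|+16\rceil\}$. There are*

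$$\Gamma=2^{O(\sqrt{\log K})}\cdot\mathrm{polylog}\Big(\frac{mn}{\varepsilon\delta}\Big)\qquad\text{and}\qquad\delta_0=\Big(\frac{\varepsilon\delta}{mn}\Big)^{O(1)}$$

*with the following property. Suppose that for each distribution $D$ on $\mathcal Q$, some $(\varepsilon/\Gamma,\delta_0)$-differentially private mechanism satisfies*

$$\mathrm E_{A,\,q\sim D}\,|A(q)-q(x)|\le\lambda\qquad\text{for every }x .$$

*Then some $(\varepsilon,\delta)$-differentially private mechanism has maximum error at most $\Gamma(\lambda+\rho/\varepsilon)$ with probability $1-\delta$, on every database.*

*Proof.* By Markov's inequality, the given mechanisms form an $(\infty,2\lambda,1/2)$-weak generator. We use this generator if $K=m$.

Otherwise we use the generalization argument of [8, 10]. Given $K$ samples from $D$, run the mechanism for their empirical distribution. Find a database $x'$ whose answers are closest to the output in mean absolute value on the sample, and release the answers of $x'$.

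With probability at least $1/2$, the mechanism's mean error on the sample is at most $2\lambda$. Then the sample mean of $|q(x')-q(x)|$ is at most $4\lambda$, so at least half the sample is answered within $8\lambda$.

Now apply Hoeffding's inequality and a union bound over databases. Except with probability $|X|^ne^{-K/8}<1/4$, every database that is $8\lambda$-accurate on half the sample is $8\lambda$-accurate on a quarter of $D$. We have obtained a $(K,8\lambda,1/16)$-weak generator.

In either case, apply Theorem 5.1 with $L=\lceil\sqrt{\log_2(2K)}\,\rceil$ and with $\kappa$ a large constant times $\ln(mn/(\varepsilon\delta))$. Choose $\varepsilon_0$ to give the target $\varepsilon$, and put $\delta_0=\varepsilon_0e^{-\kappa}$. Take $\Gamma\ge\varepsilon/\varepsilon_0$ large enough to absorb the error factor. □

In contrapositive form, Part 1 of Theorem 5.1 is a hard-core lemma for private query release. With its parameters, suppose that no $(\varepsilon,\delta)$-differentially private mechanism achieves maximum error $2R_L$ with probability $1-\delta$. Then there is a *single* distribution on $\mathcal Q$ under which every $(\varepsilon_0,\delta_0)$-differentially private mechanism, on some database, answers less than an $\eta$ fraction within $\lambda$ in expectation.

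### 6.2 Pure Privacy Needs a Majority

The following example adapts De's separation of pure and approximate privacy [4].

**Proposition 6.2.** *For every $m$ and every even $n$, there are $m$ queries of sensitivity $1$ with these properties.*

1. *For all $D$, $\varepsilon_0$ and $\beta$, some $(\varepsilon_0,0)$-differentially private mechanism answers at least half of $D$ within $\ln(1/\beta)/\varepsilon_0$, with probability $1-\beta$.*
2. *Any $(\varepsilon,0)$-differentially private mechanism whose maximum error is below $n/2$ with probability at least $1/2$ has $\varepsilon\ge(m-1)(\ln2)/n$.*

*Proof.* Let $X=\{\pm1\}^m$. If some row $v$ occurs $n/2+t$ times in $x$ with $t>0$, put $q_j(x)=tv_j$. Otherwise put $q_j(x)=0$. Adjacent databases cannot have different strict-majority rows, so the sensitivity is $1$.

On any database the answers take at most two values. Their lower median under $D$ is therefore the exact answer for at least half of $D$. This median has sensitivity $1$. Add Laplace noise of scale $1/\varepsilon_0$ to it, and use the result to answer every query.

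For Part 2, error below $n/2$ identifies $v$ on each of the $2^m$ databases $(v,\dots,v)$. These databases are within $n$ row changes of one another. On any one of them, the $2^m$ disjoint identification events each have probability at least $e^{-\varepsilon n}/2$. Hence $2^{m-1}\le e^{\varepsilon n}$. □

With $m=n^2$, half of every distribution can thus be answered with constant error at constant pure privacy. Answering everything with error below $n/2$ under pure privacy requires $\varepsilon=\Omega(n)$.

## A Additional Related Work

To our knowledge, the boosting theorem of [10] is the strongest earlier reduction of this kind for arbitrary low-sensitivity queries. Its dependence on sampling has been noticed before. Hardt, Rothblum and Servedio [14] point out that it applies only to generators with sample access to the distribution. Dwork, Nikolov and Talwar [9] must keep the sample small to control the additive error.

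For linear queries and data-independent noise, mean error can be converted to maximum error by non-private reweighting [16]. Nikolov [15] identifies the obstacle beyond that setting: the error on each query is private information. The median mechanism [18] and private multiplicative weights [13] bound maximum error directly, in terms of the database size and the universe. Recent work gives further bounds for linear queries [11, 17]. These results do not start from an arbitrary weak generator.

Several of our ingredients come from earlier work.

- Reweighting queries by a Lipschitz function of their error is from [10]. The first step in the proof of Lemma 3.2 is a variant of Lemma 2.1 there.
- A recursion with $|\mathcal Q|^{o(1)}$ loss appears in [8], for counting queries and error of order $\sqrt n$.
- Measuring information about hidden selection bits follows Steinke and Zakynthinou [19]. Conditioning on a prefix to make later coordinates predictable is familiar from correlation rounding [2].
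- Passing from sample bounds to population bounds, by averaging over prefixes and using martingales in both directions, follows the approach of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].
- Boosting a very weak learner to a list of candidates is used in multiclass learning [3]. Releasing a locally constant value is the idea behind propose-test-release [6].
- The moment computation in Appendix B is the classical energy inequality for increasing processes; see [12].

## B Stable Predictions, Continued

*Proof of Lemma 3.2.* Clamp each value $P'(z)$ to the interval $[e^{-\varepsilon_0}P(z),e^{\varepsilon_0}P(z)]$. By differential privacy, this removes mass at most $\delta_0$ and adds mass at most $\delta_0$. Restore the total mass to one by only raising, or only lowering, values within these intervals. This is possible because $P$ has mass one. We obtain a distribution $\tilde P$ with

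$$e^{-\varepsilon_0}P\le\tilde P\le e^{\varepsilon_0}P,\qquad|\tilde P-P'|\le2\delta_0 .$$

Let $\tilde d_i$ be the distance between the conditional laws of the $i$th symbol under $P$ and $\tilde P$. Let $e_i$ be the corresponding distance for $\tilde P$ and $P'$. Both are functions of $Z_{<i}$, and $d_i\le\tilde d_i+e_i$.

The triangle inequality gives

$$\mathrm E_{\tilde P}\,e_i\le|\tilde P_{\le i}-P'_{\le i}|+|\tilde P_{<i}-P'_{<i}|\le4\delta_0,$$

where the subscripts denote marginals on prefixes. Hence $\mathrm E_Pe_i\le8\delta_0$. By Markov's inequality, $\sum_ie_i\le\varepsilon_0$ except with probability $8u\delta_0/\varepsilon_0$.

Under $P$, the ratios $M_i=\tilde P(Z_{\le i})/P(Z_{\le i})$ form a martingale with values in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Moreover,

$$\tilde d_i=\mathrm E\big[\,|M_i-M_{i-1}|\ \big|\ Z_{<i}\big]\big/M_{i-1}.$$

Cauchy–Schwarz and the orthogonality of martingale increments give, for every $i$,

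$$\mathrm E\Big[\sum_{j\ge i}\tilde d_j^{\,2}\ \Big|\ Z_{<i}\Big]\le e^{2\varepsilon_0}\,\mathrm{Var}(M_u\mid Z_{<i})\le e^{2\varepsilon_0}\sinh^2\varepsilon_0\le4\varepsilon_0^2.\tag{7}$$

In particular $\tilde d_i\le2\varepsilon_0$ always, which proves the first assertion.

Let $W=\sum_i\tilde d_i^{\,2}$. For each integer $p\ge1$,

$$W^p\le p!\sum_{i_1\le\dots\le i_p}\tilde d_{i_1}^{\,2}\cdots\tilde d_{i_p}^{\,2}.$$

Condition on $Z_{<i_{p-1}}$, which determines the first $p-1$ factors, and sum over $i_p$ using (7). Repeating this gives $\mathrm EW^p\le p!\,(4\varepsilon_0^2)^p$. Hence $\mathrm E\exp(W/(8\varepsilon_0^2))\le2$, and $W\le8\kappa\varepsilon_0^2$ except with probability $2e^{-\kappa}$.

Outside the two exceptional events,

$$\Big(\sum_i d_i^2\Big)^{1/2}\le\sqrt W+\sum_ie_i\le(\sqrt{8\kappa}+1)\,\varepsilon_0\le4\sqrt\kappa\,\varepsilon_0 .\qquad\square$$
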